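\documentclass{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Short Proofs for the Line Traveling Salesman Problem\\ with Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A server has to meet $n$ cooperating mobile clients on a line and
return to its start as early as possible. Golak, Fliedner and S\"orensen showed
that, for clients that are slower than the server and released at time zero,
this problem is solvable in $O(n^2)$ time with deadlines but no processing
times, and in $O(n^3)$ time with processing times but no deadlines. Their proof
uses five structural lemmas and two dynamic programs. We obtain both bounds from
one exchange lemma and one dynamic program.

We also give short proofs of their four other theorems on this problem, one of
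which needs sorted input to run in the stated linear time. Finally, the same
dynamic program solves a case they left open in $O(n^3)$ time: slow clients with
release times, zero processing times and no deadlines.
\end{abstract}

\section{Introduction and problem statement}

When a warehouse robot collects items from other robots in an aisle, the
suppliers can shorten its tour by driving towards it. Golak, Fliedner and
S\"orensen~\cite{GFS} model this situation as the \emph{Line Traveling Salesman
Problem with collaboration (CLTSP)} and classify its variants by complexity. The
purpose of this note is to simplify the proof of their classification.

An instance consists of a speed $v>0$ and a set $A$ of $n\ge1$ \emph{clients}.
Client $a$ has a starting position $s(a)\in\mathbb R$, a \emph{release time}
$r(a)\ge0$, a \emph{deadline} $d(a)\in[0,\infty]$ and a \emph{processing time}
$\tau(a)\ge0$. The two \emph{sides} are $L=\{a: s(a)\le0\}$ and
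$R=\{a:s(a)>0\}$. A \emph{feasible solution} assigns to each client $a$ a
\emph{rendezvous} at a time $t=t(a)\le d(a)$ and a position $x=x(a)$ with
\begin{equation}\label{eq:reach}
 |x-s(a)|\le v\,(t-r(a)).
\end{equation}
The \emph{server} starts at the origin at time $0$ and has speed at most $1$. It
must be able to attend the rendezvous one after another, stopping at $x(a)$ from
$t(a)$ to $t(a)+\tau(a)$. We minimize the \emph{makespan}, the time at which it
is back at the origin after the last service. Clients are \emph{slow} if $v<1$
and \emph{fast} if $v\ge1$. The absence of release times means $r\equiv0$, and
the absence of deadlines means $d\equiv\infty$.

\paragraph{Previous work:}
For immobile clients with zero processing times, quadratic dynamic programs were
given by Psaraftis et al.~\cite{PSMK} for release times and by
Tsitsiklis~\cite{Tsi} for deadlines. Dynamic programs for targets with
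prescribed motion on a line are due to Helvig, Robins and
Zelikovsky~\cite{HRZ}, Rote~\cite{Rote} and, with release times, Hassoun et
al.~\cite{HSSY}.

We know of no treatment of the CLTSP other than~\cite{GFS}. Its core consists of
two dynamic programs for slow clients (Theorems~9 and~10 there). To justify
them, an optimal solution is modified repeatedly until it preserves the order of
the clients, the server does not wait, and the clients head straight for the
server (Lemmas~1--4). A dominance criterion (Lemma~8) then permits the pruning
of states.

\paragraph{Our contribution:}
Our main result, Theorem~\ref{thm:dp}, contains both of these theorems. We keep
only one of the two linear inequalities in~\eqref{eq:reach} and describe points
by $t-x$ and $t+x$. Each client then has a \emph{least} meeting point, from which
the server can reach every other one. This makes the lemmas on the waiting
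server and on the motion of the clients unnecessary, and dominance becomes a
comparison of coordinates. One exchange, at the first step of the tour, is all
that remains. The omitted inequality holds automatically for the output.

Table~\ref{tab} lists all six theorems of~\cite{GFS} on the CLTSP and their
counterparts here. We use no result of~\cite{GFS}. Five of the six are proved as
stated. The $O(n)$ bound of their Theorem~6 is proved for sorted input only, and
we show that it fails for unsorted input in the algebraic computation tree
model. We do not treat the repairman objective (their Theorem~14) or the
transfer of known hardness results (their Corollaries~15 and~16).

\begin{table}[ht]
\centering\small
\caption{The results on the CLTSP proved in this note.}\label{tab}
\begin{tabular}{llllll}
\toprule
Clients & Processing & Time constraints & Result & In \cite{GFS} & Here\\
\midrule
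slow & zero & deadlines only & $O(n^2)$ & Thm.~9 & Thm.~\ref{thm:dp}\\
slow & general & none & $O(n^3)$ & Thm.~10 & Thm.~\ref{thm:dp}\\
slow & zero & none & $O(n)$ & Thm.~5 & Thm.~\ref{thm:linear}\\
fast & general & release times only & $O(n)$ after sorting & Thm.~6 & Thm.~\ref{thm:origin}\\
fast & zero & time windows & $O(n\log n)$ & Thm.~7 & Thm.~\ref{thm:windows}\\
either & general & deadlines only & strongly NP-hard & Thm.~17 & Thm.~\ref{thm:hard}\\
slow & zero & release times only & $O(n^3)$ & open & Thm.~\ref{thm:release}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. From~\cite{GFS} we take the move that brings a
service forward, the layout of the table, the rule of serving waiting clients at
once, the tours in Theorems~\ref{thm:linear} and~\ref{thm:origin}, the idea of
examining fast clients at their deadlines, and all but one client of the
reduction. The coordinates are the usual light-cone coordinates. The envelopes
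in Theorem~\ref{thm:windows} come from McShane's Lipschitz
extension~\cite{McS}, and the farthest-first order in Theorem~\ref{thm:release}
follows~\cite{PSMK}.

\medskip\noindent
Section~\ref{sec:structure} proves the exchange lemma, Section~\ref{sec:alg}
contains the algorithms, and Section~\ref{sec:hard} the hardness proof. The main
result needs only Sections~\ref{sec:structure} and~\ref{sec:dp}.

\paragraph{Basic notations.}
The point with time $t$ and position $x$ is written $z=\pt{p,q}$, where $p=t-x$
and $q=t+x$. Points are compared componentwise, so \emph{the server can travel
from $z$ to $z'$ if and only if $z\le z'$}. Raising $q$ alone is a move to the
right, and raising $p$ alone is a move to the left. A stop of length $\tau$ adds
$\pt{\tau,\tau}$. From $z$, the origin is reached at time $t+|x|=\max\{p,q\}$.
Running times count arithmetic operations and comparisons.

\section{Structural properties}\label{sec:structure}

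In this section the clients are slow and there are no release times. Put
$\lambda=(1-v)/(1+v)\in(0,1)$ and $b(a)=2|s(a)|/(1+v)$. We call client $a$
\emph{ready} at a point if the following half of~\eqref{eq:reach} holds there:
\begin{equation}\label{eq:ready}
\begin{aligned}
 x&\ge s(a)-vt, &&\text{equivalently}& q&\ge\lambda p+b(a), &&\text{if } a\in R,\\
 x&\le s(a)+vt, &&\text{equivalently}& p&\ge\lambda q+b(a), &&\text{if } a\in L.
\end{aligned}
\end{equation}
For $z=\pt{p,q}$ define
\[
 m_a(z)=\begin{cases}
 \pt{p,\ \max\{q,\lambda p+b(a)\}}, & a\in R,\\
 \pt{\max\{p,\lambda q+b(a)\},\ q}, & a\in L.
 \end{cases}
\]
Then $z\le m_a(z)$, and $a$ is ready at $m_a(z)$. The map $m_a$ is monotone and
fixes the points at which $a$ is ready, so
\begin{equation}\label{eq:least}
 z\le z' \text{ and $a$ is ready at } z' \quad\Longrightarrow\quad m_a(z)\le z'.
\end{equation}

A \emph{state} $S=(U,z)$ consists of a set $U$ of unserved clients and a point
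$z$ at which the server is free. A \emph{plan} for $S$ starts at $z$, serves $U$
and returns to the origin. It obeys the rules for feasible solutions,
with~\eqref{eq:reach} weakened to~\eqref{eq:ready}. Let $V(S)$ be the infimum of
the makespans of these plans, or $\infty$ if there is none. For
$S^0=(A,\pt{0,0})$, the value $V(S^0)$ is a lower bound on the makespan of every
feasible solution. Since the server can travel to any larger point,
\begin{equation}\label{eq:mono}
 z\le z'\quad\Longrightarrow\quad V(U,z)\le V(U,z').
\end{equation}

The \emph{step} to $a\in U$ serves $a$ at $m_a(z)$ and leads to the state
\[
 S_a=\bigl(U\setminus\{a\},\ m_a(z)+\pt{\tau(a),\tau(a)}\bigr).
\]
If the time of $m_a(z)$ exceeds $d(a)$, the step \emph{fails} and we read
$V(S_a)$ as $\infty$. List each side by nondecreasing $b$. The \emph{candidates}
of $S$ are the first client of $U$ in each list, so there are at most two.

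\begin{lemma}\label{lem}
Suppose that the clients are slow, $r\equiv0$, and $\tau\equiv0$ or
$d\equiv\infty$. Let $S=(U,z)$ with $U\ne\emptyset$.
\begin{itemize}
 \item[(i)] If $a\in U$ is ready at $z$, then $V(S)=V(S_a)$.
 \item[(ii)] $V(S)$ is the minimum of $V(S_a)$ over the candidates $a$.
\end{itemize}
\end{lemma}

\begin{proof}
A successful step followed by a plan is a plan, so $V(S)\le V(S_a)$ for all
$a\in U$. For the reverse inequalities, take any plan for $S$ and let $C$ be its
makespan.

(i) Move the stop for $a$ to the start of the trajectory, so that $a$ is served
at $z$ and no later than before. The part of the trajectory before the old stop
is delayed by $\tau(a)$, and the part after it is unchanged. A delay at a fixed
position preserves~\eqref{eq:ready}. It violates no deadline, because
$\tau(a)=0$ or there are no deadlines. Hence $V(S_a)\le C$.

(ii) Let the plan serve $a'$ first, at $z'\ge z$, and let $a$ be the candidate
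on the side of $a'$. As $b(a)\le b(a')$, client $a$ is ready at $z'$, and
$m_a(z)\le z'$ by~\eqref{eq:least}. The same rendezvous can therefore be
attended from $m_a(z)$, and (i) gives $V(S_a)=V(U,m_a(z))\le C$.
\end{proof}

\section{Algorithms for the Line Traveling Salesman Problem with collaboration}
\label{sec:alg}

\subsection{Linear- and log-linear-time algorithms}

In each of the following three cases we write down a tour and a matching lower
bound.

\begin{theorem}\label{thm:linear}
For slow clients with zero processing times, no release times and no deadlines,
the CLTSP is solvable in $O(n)$ time.
\end{theorem}

\begin{proof}
Let $\alpha$ and $\beta$ be the largest values of $b$ on $L$ and on $R$, taken
as $0$ for an empty side. After reflecting the instance if necessary,
$\alpha\le\beta$. Serve each $a\in R$ at $\pt{0,b(a)}$ and each $a\in L$ at
$\pt{\lambda\beta+b(a),\beta}$. These points are computed in $O(n)$ time. They
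form a chain and satisfy~\eqref{eq:ready} with equality, hence
also~\eqref{eq:reach}. The makespan is at most
$\max\{\beta,\lambda\beta+\alpha\}$.

The makespan of any feasible solution is at least each coordinate of each
rendezvous, and so at least $\beta$. This settles the case $\alpha=0$. Otherwise
take a farthest client on each side. If the right one is served first, then
$p\ge\lambda\beta+\alpha$ at the left one. If the left one is served first, then
$q\ge\lambda\alpha+\beta\ge\lambda\beta+\alpha$ at the right one.
\end{proof}

Let $\rho(a)=r(a)+|s(a)|/v$ be the earliest time at which $a$ can be at the
origin. If the clients are fast, every feasible rendezvous with $a$ satisfies
\begin{equation}\label{eq:rho}
 t+|x|\ \ge\ r(a)+|x-s(a)|/v+|x|/v\ \ge\ \rho(a).
\end{equation}

\begin{theorem}\label{thm:origin}
For fast clients with general processing times, release times and no deadlines,
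the CLTSP is solvable in $O(n)$ time once the clients are sorted by $\rho$.
\end{theorem}

\begin{proof}
Serve the clients $a_1,\dots,a_n$ at the origin in order of nondecreasing
$\rho$, each as early as possible. Let $k$ be the largest index with
$t(a_k)=\rho(a_k)$. The makespan is $\rho(a_k)+\sum_{i\ge k}\tau(a_i)$. In any
feasible solution, $t+|x|$ never decreases along the server's trajectory and
ends at the makespan. By~\eqref{eq:rho} it is at least $\rho(a_k)$ when the
first of $a_k,\dots,a_n$ is met, and it grows by $\tau(a_i)$ while $a_i$ is
served. So no solution is better.
\end{proof}

The cost of sorting cannot be avoided. Take $s\equiv0$, $\tau\equiv1$ and
release times with sum $n(n-1)/2$. The optimum is $n$ exactly when the release
times are a permutation of $0,\dots,n-1$, which describes $n!$ isolated points.
By Ben-Or's theorem~\cite{BO}, an algebraic computation tree that decides a
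subset of $\mathbb R^n$ with $N$ connected components has depth
$\Omega(\log N-n)$. Here this is $\Omega(n\log n)$.

\begin{theorem}\label{thm:windows}
For fast clients with zero processing times, release times and deadlines, the
CLTSP is solvable in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Let $D$ be the set of clients with finite deadlines, and put
$h(a)=v(d(a)-r(a))$ for $a\in D$. Let $X(t)$ be the server's position in a
feasible solution, with $X=0$ after its return. Since $v\ge1$,
\[
 |X(d(a))-s(a)|\le d(a)-t(a)+v(t(a)-r(a))\le h(a)\qquad(a\in D).
\]
This has two consequences. First, $f\le X\le g$, where
\[
 f(t)=\max\Bigl\{-t,\ \max_{a\in D}\bigl(s(a)-h(a)-|t-d(a)|\bigr)\Bigr\},\quad
 g(t)=\min\Bigl\{t,\ \min_{a\in D}\bigl(s(a)+h(a)+|t-d(a)|\bigr)\Bigr\}.
\]
Second, the makespan is at least $d(a)+|s(a)|-h(a)$ for each $a\in D$ with
$|s(a)|>h(a)$. Let $C$ be the maximum of these numbers and of all $\rho(a)$,
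$a\in A$. By~\eqref{eq:rho}, $C$ is a lower bound on the makespan. For
$0\le t\le C$, each positive term of $f(t)$ is at most
$s(a)-h(a)+d(a)-t\le C-t$. Hence $f(t)\le C-t$, and symmetrically
$-g(t)\le C-t$.

If $f>g$ at some finite deadline, the instance is infeasible. Otherwise let $Y$
be the median of $f$, $0$ and $g$, which is $1$-Lipschitz because they are.
Serve $a$ at time $d(a)$ and position $Y(d(a))$ if $d(a)<C$, and at time $C$ at
the origin if not. Condition~\eqref{eq:reach} follows from $f\le Y\le g$ at
$d(a)$ in the first case and from $C\ge\rho(a)$ in the second. At each deadline
$t<C$ we have $|Y(t)|=\max\{f(t),0,-g(t)\}\le\min\{t,C-t\}$. So the server can
reach the first rendezvous, follow $Y$, and be at the origin at time $C$.

After the deadlines are sorted, prefix and suffix extrema of the numbers
$s(a)\pm h(a)\pm d(a)$ give $f$ and $g$ at all deadlines in $O(n)$ time.
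\end{proof}

\subsection{A dynamic programming algorithm}\label{sec:dp}

We return to the setting of Lemma~\ref{lem}. The algorithm serves only
candidates, so a set $U$ is described by the numbers of clients removed from the
fronts of the two lists. The table has a cell $(U,a)$ for each such $U$ and each
client $a$ that is the last one removed from its list. A cell keeps only the
earliest state offered to it.

\paragraph{Algorithm 1.}
Expand $S^0$, and then the states in the cells in order of decreasing $|U|$. A
state $S$ is \emph{expanded} as follows, and the result of a failing step is
always discarded.
\begin{enumerate}
 \item While some candidate $a$ is ready at the point of $S$, replace $S$ by
 $S_a$.
 \item Let now $S=(U,\pt{p,q})$. If $U=\emptyset$, record the makespan
 $\max\{p,q\}$. Otherwise offer $S_a$ to the cell $(U\setminus\{a\},a)$ for each
 candidate $a$.
\end{enumerate}
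Trace back and return the steps leading to the least recorded makespan. If
nothing was recorded, report infeasibility.

\begin{theorem}\label{thm:dp}
For slow clients without release times, Algorithm~1 solves the CLTSP
\begin{itemize}
 \item[(a)] in $O(n^3)$ time with general processing times and no deadlines;
 \item[(b)] in $O(n^2)$ time with deadlines and zero processing times.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Time complexity.} There are $O(n^2)$ cells and an expansion takes $O(n)$
time, which gives (a). In case (b), first merge clients with equal starting
positions, keeping the smallest deadline; they can all be served together. A
state in a cell arises by a step, say to $a\in R$, from a state with no ready
candidate. After this step $q=\lambda p+b(a)$, so the next client of $R$ is not
ready. The candidate in $L$ is still not ready, since only $q$ has grown. Thus
the while loop is not entered, and the expansion takes $O(1)$ time.

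\medskip\noindent
\emph{Correctness.} A state is offered to a cell $(U,a)$ only when $a$ was not
ready before the step. Its point therefore lies on the line where
\eqref{eq:ready} is tight for $a$, shifted by $\pt{\tau(a),\tau(a)}$. This line
has positive slope in the coordinates $p,q$, so the offered points form a chain.
By~\eqref{eq:mono}, the earliest offer has the least value.

Consider the minimum of the recorded makespans and of the values $V$ of the
states awaiting expansion. Initially it is $V(S^0)$. By Lemma~\ref{lem} and the
previous paragraph, no expansion changes it. Offers go only to cells with
smaller $|U|$, so in the end no state is waiting. Hence the algorithm returns a
plan of makespan $V(S^0)$, or correctly reports that there is no plan and
therefore no feasible solution.

It remains to check the omitted half of~\eqref{eq:reach}. Let $a\in R$. Up to
its rendezvous with $a$, the server moves right only to meet a client $a'\in R$
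with $s(a')\le s(a)$, and it stops at position $s(a')-vt\le s(a)$. Hence
$x(a)\le s(a)$. Symmetrically, $x(a)\ge s(a)$ for $a\in L$. So the plan is a
feasible solution, and it attains the lower bound $V(S^0)$.
\end{proof}

\subsection{An extension to release times}

Reversing the two lists settles a case that is marked as open
in~\cite[Table~2]{GFS}. No other result depends on this subsection.

\begin{theorem}\label{thm:release}
For slow clients with zero processing times, release times and no deadlines, the
CLTSP is solvable in $O(n^3)$ time.
\end{theorem}

\begin{proof}
Redefine $b(a)=2(|s(a)|+v\,r(a))/(1+v)$. Call $a\in R$ ready if
$x\ge s(a)-v(t-r(a))$ and $x\ge s(a)-(t-r(a))$, that is, if
\[
 q\ge\varphi_a(p):=\max\{\lambda p+b(a),\ r(a)+|s(a)|\},
\]
and put $m_a(z)=\pt{p,\max\{q,\varphi_a(p)\}}$. For $a\in L$ exchange the roles
of $p$ and $q$. Every feasible solution is a plan for this notion of readiness.

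Conversely, let a plan with trajectory $X$ and makespan $C$ serve $a\in R$ at
time $t$. Then $C\ge t+X(t)\ge r(a)$, so $t'=\max\{t,r(a)\}\le C$. We have
$X(t')\ge s(a)-v(t'-r(a))$, by the first readiness inequality if $t\ge r(a)$,
and by the second and the speed limit otherwise. Also
$X(C)=0\le s(a)+v(C-r(a))$. By continuity, the trajectory
satisfies~\eqref{eq:reach} at some time in $[t',C]$, and $a$ can be served
there. The same holds for $L$. Thus a plan with $O(n)$ linear pieces yields, in
$O(n^2)$ time, a feasible solution with no larger makespan.

Now list each side by \emph{nonincreasing} $b$. Since $\varphi_a$ is
nondecreasing, \eqref{eq:least} still holds and the offers to a cell still form
a chain. Lemma~\ref{lem}(i) holds because nothing is delayed. For (ii), suppose
that $a'\in R$ is served before the candidate $a\in R$. As $b(a')\le b(a)$ and
$q$ never decreases, $a'$ is ready at the rendezvous of $a$ and can be served
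right after $a$ instead. The same applies to $L$. So we may assume that a plan
begins with a candidate, and (ii) follows from~\eqref{eq:least} and (i) as
before. By the proof of Theorem~\ref{thm:dp}(a), Algorithm~1 finds an optimal
plan in $O(n^3)$ time.
\end{proof}

\section{Complexity lower bounds}\label{sec:hard}

We use the reduction of~\cite{GFS} with one additional, long client. Deadlines
restrict only the start of a service, and this client removes the slack that
would otherwise remain at the end.

\begin{theorem}\label{thm:hard}
For every fixed rational $v>0$, deciding feasibility with general processing
times, deadlines and no release times is strongly NP-complete.
\end{theorem}

\begin{proof}
For rational data and a given order of service, feasibility is a linear program,
so the problem is in NP. In \textsc{3-Partition}, which is strongly
NP-complete~\cite{GJ}, we are given positive integers $B,e_1,\dots,e_{3m}$ with
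$B/4<e_i<B/2$ and $\sum_i e_i=mB$. The question is whether the $e_i$ split into
$m$ groups of sum $B$. Create the following clients:
\begin{itemize}
 \item for $1\le i\le 3m$, an \emph{item} with $s=0$, $\tau=e_i$ and $d=mB$;
 \item for $1\le j<m$, a \emph{marker} with $s=vjB$, $\tau=0$ and $d=jB$;
 \item one \emph{long client} with $s=0$, $\tau=mB+1$ and $d=mB$.
\end{itemize}
All numbers are polynomially bounded in $m$ and $B$. Given a partition, the
server stays at the origin, serves groups and markers alternately, and starts
the long client at time $mB$.

Conversely, in a feasible solution the long client finishes after all deadlines,
so it is served last. The items then fill all of $[0,mB]$, and the server cannot
leave the origin. Marker $j$ is therefore served at time $jB$ exactly. No
service is interrupted, so the items fill each interval $[(j-1)B,jB]$
separately, which gives the partition.
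\end{proof}

\section{Conclusion}

For slow clients, a one-sided meeting condition gives each client a least
meeting point. One exchange and one table then cover both dynamic programs
of~\cite{GFS}, as well as release times without processing times or deadlines.
Our argument does not give the pseudo-polynomial bound stated in~\cite{GFS} for
the repairman objective. There the earliest state need not be the cheapest, and
rendezvous times need not be integers, so the number of states calls for a
separate argument. It would also be of interest to lower the two cubic bounds to
$O(n^2)$.

\end{document}
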